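# On covariation estimation for continuous Itô semimartingales when the noise in one coordinate is arbitrary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the covariation of two continuous Itô semimartingales from noisy, non-synchronous observations. The noise of the second coordinate is $m$-dependent. The noise of the first is only assumed to be exogenous and bounded in mean square: it need not be centred, stationary or mixing. The quadratic variation of the first coordinate is then unidentifiable, but the covariation can still be estimated. A logarithmic average of pre-averaged Hayashi–Yoshida estimators over window lengths has mean squared error at most $(4\pi^2BS+o(1))/(\log n)^2$, where $B$ bounds the second moments of the arbitrary noise and $S$ the spot variances. When the second noise is Gaussian, this is the exact minimax risk. With data-driven weights we obtain a feasible central limit theorem. The resulting confidence intervals adapt to the memory of the noise and shrink at the usual rate $n^{-1/4}$ when that memory is short.

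## 1 Introduction

Prices recorded at very high frequency differ from the semimartingales of arbitrage theory by *microstructure noise*. Statistical methods remove this noise by assuming a model for it, although there is little economic guidance on what the model should be. We ask how much of it is needed when the target is the covariation of two assets.

Let $X=(X^1,X^2)$ be given by
$$X_t=X_0+\int_0^ta_s\,ds+\int_0^t\sigma_s\,dW_s,\qquad \Sigma_s=\sigma_s\sigma_s^\star,$$
where $a,\sigma$ are adapted and càglàd and $W$ is a Brownian motion. We observe
$$Y^1_i=X^1_{t^1_i}+u_i\quad(0\le i\le n_1),\qquad Y^2_j=X^2_{t^2_j}+\varepsilon_j\quad(0\le j\le n_2),\tag{1.1}$$
put $n=n_1+n_2$, and wish to estimate $\vartheta=\int_0^1\Sigma^{12}_s\,ds$.

For iid noise the optimal rate is $n^{-1/4}$ and the efficiency bound is known [2]. The pre-averaged Hayashi–Yoshida estimator of [6] combines the methods of [10] and [11]. Christensen, Podolskij and Vetter [7] proved its central limit theorem and pointed out that it needs no bias correction even for $m$-dependent noise. Their observation is our starting point. Later work covers random sampling and endogenous noise [13], serially dependent noise in several assets [3, 19], polynomially mixing noise [12, 14], moving averages of infinite order [8] and fractional noise [5]. Each of these results imposes a decay of dependence, or a specific local structure, on the noise of every asset.

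For a quadratic variation some such restriction is unavoidable, since $u$ could be a Brownian motion. For the covariation the matter is less clear. Noise that is independent across assets causes no bias (cf. [21]), but there are two obstacles. (a) Whichever window is used, a bounded noise can resonate with it and keep the variance away from zero. (b) If both noises are arbitrary, no estimator is uniformly consistent.

We show that a model for *one* of the two noises is enough. One may think of a liquid index future paired with an asset whose microstructure is not understood. Our estimators combine all window lengths between $n^{-1/2}$ and $n^{-o(1)}$, with the following results.

(i) With weights that are essentially uniform in the logarithm of the window, the error is of order $1/\log n$ for every exogenous $u$ with bounded second moments. The rate and the constant are minimax, and $1/f$ noise is least favourable.

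(ii) With weights computed from the data, the studentized error is asymptotically standard normal for every such $u$.

(iii) The same data-driven estimator attains the minimax rate $n^{-\alpha/(2+2\alpha)}$ when averages of $k$ consecutive noise variables have mean square $O(k^{-\alpha})$. The exponent $\alpha\in(0,1]$ need not be known.

We know of no earlier result on covariation at this level of generality in one noise. Combining windows goes back to multi-scale estimation [23, 1], where it serves to cancel the effect of iid noise. Pairing a filter of constant gain with a least favourable spectrum is familiar from minimax filtering [20], and our lower bounds use a spectral representation in the spirit of [17, 2]. As in [7], the observation times are deterministic and the noise is exogenous. We therefore do not cover the endogenous effects allowed in some of the papers above.

Section 2 contains the assumptions and the estimators, and Section 3 the main results. Section 4 makes the central limit theorem feasible. The proofs are in Section 5, with two auxiliary lemmas in an Appendix (Section 6).

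## 2 The set up

The process $X$ lives on a filtered space with $\sigma$-field $\mathcal F^{(0)}$, and the noises live on an extension of it. The following two assumptions hold throughout.

*Assumption (T).* The times $0=t^k_0<\dots<t^k_{n_k}=1$ are deterministic, and $(Mn)^{-1}\le t^k_i-t^k_{i-1}\le M/n$ for a constant $M$.

*Assumption (N).* The $\sigma$-field $\mathcal F^{(0)}$ and the sequences $u$ and $\varepsilon$ are independent. The sequence $\varepsilon$ has a fixed law. It is centred, strictly stationary and $m$-dependent, with finite third moment, autocovariance $\gamma$ and strictly positive spectral density.

Assumption (T) follows from (T1)–(T3) of [7]. The law of $u$ may change freely with $n$, and $u$ may be deterministic. Some exogeneity is necessary, because $u_i=-X^1_{t^1_i}/2$ would mimic a price with half the covariation.

We identify $u$ with the step function equal to $u_i$ on $[t^1_i,t^1_{i+1})$, and treat $\varepsilon$, $Y^1$ and $Y^2$ in the same way on their grids. Functions on $[0,1]$ are extended by zero. We write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$ and put
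$$\|F\|_*^2=\|F\|^2+n^{-1}\|F'\|^2 .$$
For $\alpha\in[0,1]$ and $B>0$, let $\mathcal U(\alpha,B)$ consist of all $u$ with
$$\mathbb Eu_i^2\le B\ \text{ for all }i,\qquad \mathbb E\Big(\frac1{|I|}\int_Iu\Big)^2\le B(n|I|)^{-\alpha}\ \text{ for all intervals }I\subset[0,1].\tag{2.1}$$
For $\alpha=0$ the second condition follows from the first. For a suitable $B$, (2.1) holds with $\alpha<1$ if $|\mathbb Eu_iu_j|\le C(1+|i-j|)^{-\alpha}$, and with $\alpha=1$ if $\sup_i\sum_j|\mathbb Eu_iu_j|\le C$.

To construct the estimators, let $g\ge0$ be Lipschitz on $\mathbb R$ and zero outside $(0,1)$, with $\psi=\int g>0$. Put $g_h(x)=g(x/h)/(\psi h)$ and $\Delta_iY^k=Y^k_i-Y^k_{i-1}$. We pre-average in calendar time,
$$\overline Y{}^k_h(x)=\sum_{i=1}^{n_k}g\Big(\frac{t^k_i-x}h\Big)\Delta_iY^k,$$
and then apply the Hayashi–Yoshida rule:
$$HY^n_h=\frac1{(\psi h)^2}\int_h^{1-2h}\!\!\int_h^{1-2h}\overline Y{}^1_h(x)\,\overline Y{}^2_h(y)\,1_{\{(x,x+h]\cap(y,y+h]\ne\emptyset\}}\,dx\,dy .$$
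Equivalently,
$$HY^n_h=\sum_{j}A_h(t^2_j)\Delta_jY^2,\qquad A_h(t)=\sum_ic_h(t^1_i,t)\Delta_iY^1,$$
where
$$c_h(s,t)=\int_h^{1-2h}\!\!\int_h^{1-2h}g_h(s-x)g_h(t-y)1_{\{|x-y|<h\}}\,dx\,dy.$$
We write $A_h=G_h+U_h$ for the parts coming from $X^1$ and from $u$. Away from the boundary, $c_h(s,t)=K_h(t-s)$, with
$$K_h=K(\cdot/h),\qquad K(z)=\psi^{-2}\iint g(x)g(y)1_{\{|z+x-y|<1\}}\,dx\,dy.$$
In the notation of [7], $K=\psi(\cdot,1)/\psi^2$. This function is even, nonnegative and supported on $[-2,2]$. It has a Lipschitz derivative, and $K(0)=1$.

Next we combine windows. Set
$$\lambda=\log n,\qquad \bar h=e^{-\sqrt\lambda},\qquad h_\ell=n^{-1/2}e^{\ell/\lambda},\qquad \mathcal H=\{h_\ell:\ \ell=0,1,\dots,\ h_\ell\le\bar h\}.$$
For any family $(F_h)_{h\in\mathcal H}$ and $w\in\mathbb R^{\mathcal H}$ we write $F_w=\sum_hw_hF_h$. Our estimators are of the form $HY^n_w$, with $w$ in the set $\mathcal W$ of probability vectors on $\mathcal H$.

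The *logarithmic weights* $w^\circ_h$ are proportional to $\varphi(\log h)$, where $\varphi$ is the trapezoid
$$\varphi(y)=\Big(\min\Big\{1,\ \frac{y+\lambda/2}{\sqrt\lambda},\ \frac{-\sqrt\lambda-y}{\sqrt\lambda}\Big\}\Big)_+ .$$
The *adaptive weights* $\widehat w$ are the unique minimizer over $\mathcal W$ of the quadratic form
$$\widehat Q(w)=\|A_w\|_*^2+r(w),\qquad r(w)=\sum_{h\in\mathcal H}h\,w_h^2 .$$
They depend on the data of the first asset only.

## 3 The asymptotic theory

We begin with the risk under arbitrary noise. Let $\mathcal X(S)$ be the class of all $X$ with $a=0$ and $\Sigma^{11},\Sigma^{22}\le S$. For an estimator $T$ put
$$\mathcal R_n(T,\alpha)=\sup_{X\in\mathcal X(S),\ u\in\mathcal U(\alpha,B)}\mathbb E(T-\vartheta)^2 .$$

**Theorem 3.1.** *We have*
$$\limsup_{n\to\infty}\ (\log n)^2\,\mathcal R_n(HY^n_{w^\circ},0)\le4\pi^2BS .$$
*If $\varepsilon$ is Gaussian, then*
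$$\lim_{n\to\infty}\ (\log n)^2\inf_T\mathcal R_n(T,0)=4\pi^2BS,$$
*where the infimum runs over all estimators. The lower bound already holds for constant $\Sigma$ and centred Gaussian $u$.*

The constant does not depend on $g$, on the grids or on the size of $\varepsilon$. Its origin is as follows. The averaged kernel $K_{w^\circ}(x)$ is close to $(2/\lambda)\log(1/|x|)$. The noise enters through convolution with the derivative of this kernel, which is close to $2\pi/\lambda$ times the Hilbert transform, up to sign. The Hilbert transform is an isometry, so there is no frequency at which the noise can resonate.

Polynomial rates return when the noise averages out at a polynomial speed.

**Theorem 3.2.** *Let $\alpha\in(0,1]$, and let $h\in\mathcal H$ be nearest to $n^{-\alpha/(1+\alpha)}$. Then $\mathcal R_n(HY^n_h,\alpha)\le Cn^{-\alpha/(1+\alpha)}$. If $\varepsilon$ is Gaussian, then $\inf_T\mathcal R_n(T,\alpha)\ge cn^{-\alpha/(1+\alpha)}$ for some $c>0$.*

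The next statement makes the two obstacles from the introduction precise.

**Proposition 3.3.** *(a) If $n^{-1/2}\le h=h(n)\to0$, then $\liminf_n\mathcal R_n(HY^n_h,0)>0$.*

*(b) Suppose that $\varepsilon$, like $u$, may be any centred Gaussian sequence with variances at most $B$, the independence in (N) being retained. Then the minimax risk is bounded away from zero.*

To state the central limit theorem, put $b_j(w)=A_w(t^2_j)-A_w(t^2_{j+1})$ for $0\le j<n_2$, and
$$V^\varepsilon(w)=\sum_{j,j'}b_j(w)b_{j'}(w)\gamma(j-j'),$$
$$V_n(w)=\int_0^1A_w(t)^2\Sigma^{22}_t\,dt+\|K_w\|^2\int_0^1(\Sigma^{12}_t)^2dt+V^\varepsilon(w).\tag{3.1}$$
We write $Z_n\xrightarrow{d_{st}}N(0,1)$ if $\mathbb E[\xi e^{\mathrm ixZ_n}]\to e^{-x^2/2}\,\mathbb E\xi$ for all real $x$ and all bounded $\mathcal F^{(0)}$-measurable $\xi$. Drift and leverage are allowed in the following result.

**Theorem 3.4.** *Assume that $\sigma$ is continuous, that $\Sigma_t$ is positive definite for all $t$, and that $\|u\|=O_{\mathbb P}(1)$. Let $w$ be $\widehat w$ or any deterministic sequence in $\mathcal W$. Then*
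$$\frac{HY^n_w-\vartheta}{\sqrt{V_n(w)}}\xrightarrow{d_{st}}N(0,1).$$
*Moreover, $V_n(\widehat w)=O_{\mathbb P}(\min_{\mathcal W}V_n)$ and*
$$V_n(\widehat w)=O_{\mathbb P}\Big((\log n)^{-2}\wedge\min_{h\in\mathcal H}\big(h+\|U_h\|_*^2\big)\Big).\tag{3.2}$$
*In particular, $V_n(\widehat w)=O_{\mathbb P}(n^{-\alpha/(1+\alpha)})$ if $u\in\mathcal U(\alpha,B)$ with $\alpha\in(0,1]$.*

Thus one estimator attains, in probability, all the rates in Theorems 3.1 and 3.2. We claim the sharp constant only for $w^\circ$.

**Remark 3.5** (Noise correlated at common points). In [7] the bivariate noise is iid over time, and its coordinates may be correlated at common observation times. Suppose that its second coordinate is nondegenerate and that an arbitrary independent sequence is added to the first. Delete the interior common points alternately from the first and the second grid. The meshes at most double, and the observations of $Y^1$ at $0$ and $1$ are not used by our statistics for large $n$. The thinned data therefore satisfy (T) and (N), and the upper bounds and limit theorems apply to them.

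**Remark 3.6** (Rough noise). Suppose in addition that $\mathbb E(u_i-u_j)^2\le C|t^1_i-t^1_j|^{2H}$ with $0<H\le1/2$. Subtracting a constant from $u$ does not change $U_h$, so Lemma 5.1 below gives $\mathbb E\|U_h\|_*^2\le Ch^{2H}$. By (3.2), the error of $HY^n_{\widehat w}$ is $O_{\mathbb P}(n^{-H/2})$. This includes fractional Brownian noise with $H<1/4$, for which the quadratic variation of $X^1$ cannot be estimated even if the law of the noise is known [22, 5].

## 4 Estimation of variance

The noise $u$ enters (3.1) only through the observed function $A_w$. It therefore suffices to estimate $\Sigma^{22}$, $\Sigma^{12}$ and $\gamma$. We assume that $m$, or an upper bound for it, is known.

Let $l_n=1/\lceil\lambda\rceil$ and $\chi_\nu(t)=g_{l_n}(t-\nu l_n)$ for $0\le\nu<\lceil\lambda\rceil$. For $t\in[\nu l_n,(\nu+1)l_n)$ define
$$\widehat\Sigma^{12}_t=\sum_j\chi_\nu(t^2_j)A_{w^\circ}(t^2_j)\Delta_jY^2,\qquad \widehat\Sigma^{22}_t=\sum_{i,j}\chi_\nu(t^2_j)\,c_{\bar h}(t^2_i,t^2_j)\,\Delta_iY^2\Delta_jY^2 .$$
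For the autocovariances we use products of non-overlapping differences, as in [15]:
$$\widehat\gamma(\pm\ell)=\frac1{n_2}\sum_{j=m+1}^{n_2-2m-1}(Y^2_j-Y^2_{j-m-1})(Y^2_{j+\ell}-Y^2_{j+\ell+m+1}),\qquad0\le\ell\le m,$$
and $\widehat\gamma(\ell)=0$ for $|\ell|>m$. Let $\widehat V_n(w)$ be (3.1) with these estimators inserted.

**Theorem 4.1.** *Under the assumptions of Theorem 3.4, $\sup_{w\in\mathcal W}|\widehat V_n(w)/V_n(w)-1|\to0$ in probability.*

**Corollary 4.2.** *Under the same assumptions, for $w=\widehat w$ and for $w=w^\circ$,*
$$\frac{HY^n_w-\vartheta}{\widehat V_n(w)^{1/2}}\xrightarrow{d_{st}}N(0,1).$$

The corollary holds along every sequence of noises with $\|u\|=O_{\mathbb P}(1)$. Hence, for given $X$ and $\varepsilon$, the usual confidence intervals have asymptotically exact coverage uniformly over $\mathcal U(0,B)$.

## 5 Proofs

We write $c,C$ for generic positive constants and take $n$ large. Note that $|\mathcal H|\le\lambda^2$, and that
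$$\eta_n=\lambda^2\sqrt{\bar h}$$
tends to zero faster than every power of $1/\lambda$.

Our statistics depend on increments only, so we take $X_0=0$. For Theorems 3.4 and 4.1, standard localization allows us to assume that $a$ is bounded and that the eigenvalues of $\Sigma$ lie in a fixed interval $[z_0,z_1]\subset(0,\infty)$. Girsanov's theorem then removes the drift. The density is positive and $\mathcal F^{(0)}$-measurable, so the change of measure preserves (N), stable convergence and convergence in probability. Thus $X$ is a martingale with bounded $\Sigma$ in all proofs.

Unless stated otherwise, we argue conditionally on $u$ and treat it as deterministic.

**Lemma 5.1.** *Let $h\le1/10$.*

*(a) We have $0\le c_h\le1$, and $c_h(s,t)=0$ unless $s,t\in[h,1-h]$ and $|s-t|\le2h$. If $s$ or $t$ lies in $[3h,1-3h]$, then $c_h(s,t)=K_h(t-s)$.*

*(b) The weak derivatives satisfy $|\partial_s^p\partial_t^qc_h|\le Ch^{-p-q}$ for $p,q\le2$ and $p+q\le3$.*

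*(c) We have*
$$U_h(t)=-\int_0^1\partial_sc_h(s,t)u(s)\,ds,\qquad\|U_h^{(q)}\|\le Ch^{-q}\|u\|\quad(q=0,1,2).\tag{5.1}$$
*The same holds with $(A_h,Y^1)$ in place of $(U_h,u)$.*

*Proof.* Part (a) is read off from the definition. For fixed $x$, the admissible $y$ form an interval $(y_1(x),y_2(x))$, so
$$\partial_tc_h(s,t)=\int_h^{1-2h} g_h(s-x)\{g_h(t-y_1(x))-g_h(t-y_2(x))\}\,dx .$$
As $g$ is Lipschitz, this can be differentiated once more in each variable. Together with the symmetry of $c_h$ this gives (b). The identity in (c) is summation by parts, and the bounds follow from (a), (b) and Young's inequality. $\square$

Define
$$P^k_h(t)=\int_0^{t}K_h(t-s)\,dX^k_s\quad(t\in[0,1]),\qquad\widetilde G_h(t)=\int_0^1K_h(t-s)\,dX^1_s\quad(t\in\mathbb R),$$
$$\mathcal M_h=\int_0^1(U_h+P^1_h)\,dX^2+\int_0^1P^2_h\,dX^1,\qquad\mathcal N_h=\sum_j\big(A_h(t^2_j)-A_h(t^2_{j+1})\big)\varepsilon_j .$$

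**Lemma 5.2.** *For $n^{-1/2}\le h\le1/10$ we have*
$$HY^n_h-\vartheta=\mathcal M_h+\mathcal N_h+R_h,\qquad\mathbb ER_h^2\le Ch^2(1+\|u\|^2).$$
*Furthermore, $\mathbb E\|G_h-\widetilde G_h\|_*^2\le Ch^2$ and $\mathbb E\|P^k_h\|^2+\mathbb E\|\widetilde G_h\|_*^2\le Ch$.*

*Proof.* Summation by parts gives $\sum_jA_h(t^2_j)\Delta_j\varepsilon=\mathcal N_h$. Let $\tau_k(t)=t^k_i$ on $(t^k_{i-1},t^k_i]$, and put $d(s,t)=c_h(\tau_1(s),\tau_2(t))-K_h(t-s)$. Itô's product formula yields
$$\begin{aligned}R_h={}&\int_0^1d(t,t)\Sigma^{12}_t\,dt+\int_0^1\!\!\int_0^td(s,t)\,dX^1_s\,dX^2_t\\&+\int_0^1\!\!\int_0^sd(s,t)\,dX^2_t\,dX^1_s+\int_0^1(U_h\circ\tau_2-U_h)\,dX^2 .\end{aligned}$$
Since $(nh)^{-1}\le h$, Lemma 5.1 gives
$$|d(s,t)|\le C\big(h+1_{\{s\notin[4h,1-4h]\}}\big)1_{\{|s-t|\le3h\}}\tag{5.2}$$
and $\|U_h\circ\tau_2-U_h\|\le Mn^{-1}\|U_h'\|\le Ch\|u\|$. Thus $\int|d(t,t)|\,dt\le Ch$ and $\iint d^2\le Ch^2$, which proves the bound on $R_h$.

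The kernel of $G_h-\widetilde G_h$ is $c_h(\tau_1(s),t)-K_h(t-s)$. It satisfies (5.2), and so does $h$ times its $t$-derivative. The remaining claims follow from the Itô isometry and $n^{-1}\le h^2$. $\square$

The conditional variance of $\mathcal N_w$ given $\mathcal F^{(0)}$ is $V^\varepsilon(w)$. The spectral density of $\varepsilon$ is bounded above and below, so
$$c\sum_jb_j(w)^2\le V^\varepsilon(w)\le C\sum_jb_j(w)^2\le Cn^{-1}\|A_w'\|^2 .\tag{5.3}$$

### 5.1 The upper bounds

The sharp constant comes from the following deterministic estimate.

**Lemma 5.3.** *Let $D=[0,3\bar h]\cup[1-3\bar h,1]$. Uniformly in $u$,*
$$\|U_{w^\circ}\|\le\frac{(2\pi+o(1))\|u\|+C\|u1_D\|}\lambda,\qquad n^{-1/2}\|U_{w^\circ}'\|\le C\lambda^{-3/2}\|u\| .$$

*Proof.* The Fourier transform of $K_h'$ at $\omega$ is $\mathrm iF(h\omega)$, where
$$F(y)=y\int K(x)\cos(xy)\,dx .$$
The function $F$ is odd and continuous, and $|F(y)|\le C\min(y,1/y)$ for $y>0$. By Fourier inversion, $\int_0^\infty F(y)\,dy/y=\pi K(0)=\pi$. Riemann sums in the variable $\log y$ therefore give
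$$\lambda^{-1}\sum_{\ell\in\mathbb Z}F(h_\ell\omega)\to\pi\quad\text{uniformly in }\omega>0 .$$
As $\varphi$ has Lipschitz constant $\lambda^{-1/2}$,
$$\lambda^{-1}\sum_{\ell\in\mathbb Z}|\varphi(\log h_\ell)-\varphi(-\log\omega)|\,|F(h_\ell\omega)|\le\lambda^{-3/2}\sum_{\ell\in\mathbb Z}|\log(h_\ell\omega)|\,|F(h_\ell\omega)|\le C\lambda^{-1/2}.$$
Also $0\le\varphi\le1$ and $\sum_\ell\varphi(\log h_\ell)\sim\lambda^2/2$. Hence the Fourier transform of $K'_{w^\circ}$ is bounded by $(2\pi+o(1))/\lambda$, and Plancherel's theorem gives
$$\|K_{w^\circ}'*u\|\le(2\pi+o(1))\|u\|/\lambda .$$

It remains to treat the boundary. On $[0,1]^2$, the kernel of $u\mapsto U_h-K_h'*u$ is bounded by $C/h$. It vanishes unless $s,t\le3h$ or $s,t\ge1-3h$. Since $w^\circ_h\le C\lambda^{-2}$ and $\sum_{h\in\mathcal H,\,h\ge x}h^{-1}\le C\lambda/x$, the averaged kernel is bounded near the origin by
$$\frac{C}{\lambda\max(s,t)}\,1_{\{s\le3\bar h\}}.$$
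By Hardy's inequality, the kernel $1/\max(s,t)$ defines a bounded operator on $L^2(0,\infty)$. The other endpoint is treated in the same way, and the first claim follows.

Finally, $w^\circ_{h_\ell}\le C\lambda^{-5/2}(\ell/\lambda)$. By (5.1),
$$n^{-1/2}\|U'_{w^\circ}\|\le C\lambda^{-5/2}\sum_{\ell\ge0}(\ell/\lambda)e^{-\ell/\lambda}\|u\|\le C\lambda^{-3/2}\|u\|.\qquad\square$$

*Upper bound in Theorem 3.1.* By Lemma 5.2 and (5.3),
$$\big(\mathbb E(HY^n_{w^\circ}-\vartheta)^2\big)^{1/2}\le\sqrt S\,\|U_{w^\circ}\|+Cn^{-1/2}\|U'_{w^\circ}\|+C\sqrt{\bar h}\,(1+\|u\|).$$
Apply Lemma 5.3 and take the $L^2$-norm with respect to the law of $u$. Since $\mathbb E\|u\|^2\le B$ and $\mathbb E\|u1_D\|^2\le6B\bar h$, the result is at most $(2\pi\sqrt{BS}+o(1))/\lambda$. $\square$

*Upper bound in Theorem 3.2.* Here expectations include $u$. Integration by parts in (5.1) gives
$$U_h^{(q)}(t)=\int_0^1\partial_s^2\partial_t^qc_h(s,t)\Big(\int_t^su\Big)ds,\qquad q=0,1 .$$
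For $|s-t|\le2h$, the inner integral has $L^2(\mathbb P)$-norm at most $Ch(nh)^{-\alpha/2}$. By Minkowski's inequality,
$$\mathbb E\|U_h\|_*^2\le C(nh)^{-\alpha}.\tag{5.4}$$
Lemma 5.2 and (5.3) now bound the risk by $C(h+(nh)^{-\alpha})$. $\square$

### 5.2 Proof of Theorem 3.4

It suffices to consider deterministic sequences $u$ with bounded $\|u\|$. Convergence along all such sequences is uniform convergence on balls, and this can be integrated over the law of $u$.

The main difficulty is that $\widehat w$ has growing dimension and is computed from the data it is applied to. We proceed in four steps.

(i) We approximate $\widehat Q$ and $V_n$ uniformly in $w$.

(ii) We integrate out $\varepsilon$.

(iii) We prove the theorem for deterministic weights.

(iv) We show that $\widehat w$ depends on $X$, asymptotically, only through the scalar $\zeta=\int_0^1\Sigma^{11}_s\,ds$, and we discretize $\zeta$.

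#### 5.2.1 The quadratic forms

For $z>0$ define the deterministic forms
$$Q_z(w)=\|U_w\|_*^2+z\|K_w\|_*^2+r(w),\qquad Q=Q_1 .$$
Put also
$$V^X(w)=\int_0^1U_w^2\Sigma^{22}\,dt+\|K_w\|^2\int_0^1\big(\Sigma^{11}\Sigma^{22}+(\Sigma^{12})^2\big)dt,$$
and let $\langle\mathcal M_w\rangle$ be the total quadratic variation of the stochastic integral $\mathcal M_w$. In this subsection the terms $O_{\mathbb P}$ and $o_{\mathbb P}$ are uniform in $w$. Lemma 5.2 and the Cauchy–Schwarz inequality give
$$|R_w|+\|G_w-\widetilde G_w\|_*=O_{\mathbb P}(\eta_n)\sqrt{r(w)},\qquad w\in\mathbb R^{\mathcal H}.\tag{5.5}$$

**Lemma 5.4.** *Statements (a)–(c) hold for $w\in\mathbb R^{\mathcal H}$.*

*(a) $\widehat Q(w)=Q_\zeta(w)+O_{\mathbb P}(\eta_n)Q(w)$.*

*(b) Both $\langle\mathcal M_w\rangle$ and $V_n(w)-V^\varepsilon(w)$ equal $V^X(w)+o_{\mathbb P}(1)Q(w)$.*

*(c) There are deterministic $\beta(w),\beta(w,s)\in[0,CQ(w)]$ with*
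$$V^\varepsilon(w)=\beta(w)+\int_0^1\beta(w,s)\Sigma^{11}_s\,ds+o_{\mathbb P}(1)Q(w).$$

*(d) With probability tending to one, $V_n\le CQ$ on $\mathbb R^{\mathcal H}$ and $V_n\ge cQ$ on $\mathcal W$.*

*(e) On $\mathcal W$ we have $\max_jb_j(w)^2=o_{\mathbb P}(1)Q(w)$.*

*Proof.* (a) Apply Lemma 6.1 with the $L^2$ inner product, once with $(f_h,k_h)=(U_h,K_h)$ and once with $(f_h,k_h)=n^{-1/2}(U_h',K_h')$. This proves (a) with $U_w+\widetilde G_w$ in place of $A_w$. By (5.5), replacing one by the other costs $O_{\mathbb P}(\eta_n)Q(w)$, here and in (b) and (c).

(b) We have
$$\langle\mathcal M_w\rangle=\int_0^1\big\{(U_w+P^1_w)^2\Sigma^{22}+2(U_w+P^1_w)P^2_w\Sigma^{12}+(P^2_w)^2\Sigma^{11}\big\}dt .$$
Fix an interval $I\subset[0,1]$. Apply Lemma 6.1 with $\Gamma(F,\widetilde F)=\int_IF\widetilde F$, and with $k_h=K_h$ or $k_h=K_h1_{(0,\infty)}$. Since $k_w$ is supported on $[-2\bar h,2\bar h]$, we obtain, up to $o_{\mathbb P}(1)Q(w)$,
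$$\int_IA_w^2=\int_IU_w^2+\|K_w\|^2\!\int_I\Sigma^{11},\qquad\int_I(U_w+P^1_w)^2=\int_IU_w^2+\tfrac12\|K_w\|^2\!\int_I\Sigma^{11},$$
$$\int_I(U_w+P^1_w)P^2_w=\tfrac12\|K_w\|^2\!\int_I\Sigma^{12},\qquad\int_I(P^2_w)^2=\tfrac12\|K_w\|^2\!\int_I\Sigma^{22}.$$
Now freeze the factors $\Sigma^{kl}$ that multiply these four integrands on the cells of a fixed partition. With probability tending to one, the resulting error is at most $CQ(w)$ times the largest oscillation of $\Sigma$ on a cell. Letting first $n\to\infty$ and then the mesh tend to zero proves (b).

(c) Let $I_j=[t^2_j,t^2_{j+1})$. The nonnegative form
$$\Gamma(F,\widetilde F)=n\sum_{j,j'}\gamma(j-j')\int_{I_j}F\int_{I_{j'}}\widetilde F$$
has bounded norm, and $V^\varepsilon(w)=\Gamma(n^{-1/2}A_w',n^{-1/2}A_w')$. Apply Lemma 6.1 with $(f_h,k_h)=n^{-1/2}(U_h',K_h')$.

(d) The upper bound follows from (a) and (5.3). On $\mathcal W$ we have
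$$Q(w)\ge r(w)\ge n^{-1/2}\lambda^{-2},\qquad\|A_w''\|\le Cn\|Y^1\|=O_{\mathbb P}(n).\tag{5.6}$$
Poincaré's inequality gives $\int_{I_j}(A_w')^2\le b_j(w)^2/|I_j|+|I_j|^2\int_{I_j}(A_w'')^2$. Hence
$$n^{-1}\|A_w'\|^2\le CV^\varepsilon(w)+O_{\mathbb P}(n^{-1}).$$
Clearly $\|A_w\|^2\le CV_n(w)$. As $K\ge0$ and $w\ge0$, we also have $r(w)\le C\|K_w\|^2\le CV^X(w)$. By (b) and (5.6) it follows that $\widehat Q(w)\le CV_n(w)+o_{\mathbb P}(1)Q(w)$, and (a) gives the lower bound.

(e) Use $\|A_w'\|_\infty^2\le2\|A_w'\|\,\|A_w''\|$. By (a) and (5.6),
$$\max_jb_j(w)^2=O_{\mathbb P}(n^{-1/2})\sqrt{Q(w)}=O_{\mathbb P}(\lambda n^{-1/4})Q(w).\qquad\square$$

#### 5.2.2 The noise of the second asset

Let $w\in\mathcal W$ be $\mathcal F^{(0)}$-measurable. This includes $\widehat w$, because $u$ is deterministic. For a sum of centred $m$-dependent variables with total variance one, the Kolmogorov distance to $N(0,1)$ is at most $C_m$ times the sum of the third absolute moments [4, Theorem 2.6]. By (5.3), the conditional law of $\mathcal N_w/\sqrt{V^\varepsilon(w)}$ is therefore within $C\max_j|b_j(w)|/\sqrt{V^\varepsilon(w)}$ of $N(0,1)$. It follows that
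$$\mathbb E\big[e^{\mathrm ix\mathcal N_w/\sqrt{V_n(w)}}\,\big|\,\mathcal F^{(0)}\big]=e^{-x^2V^\varepsilon(w)/(2V_n(w))}+o_{\mathbb P}(1).$$
Indeed, on $\{V^\varepsilon(w)\ge\delta V_n(w)\}$ this follows from Lemma 5.4(d),(e). On the complement both expressions are within $x^2\delta$ of one, and $\delta>0$ is arbitrary.

By (5.5) and Lemma 5.4(d), $R_w/\sqrt{V_n(w)}\to0$ in probability. It remains to prove
$$\mathbb E[\xi\,\Phi_n(w)]\to e^{-x^2/2}\,\mathbb E\xi,\qquad\Phi_n(w)=\exp\Big(\frac{\mathrm ix\mathcal M_w}{\sqrt{V_n(w)}}-\frac{x^2V^\varepsilon(w)}{2V_n(w)}\Big),\tag{5.7}$$
for bounded $\mathcal F^{(0)}$-measurable $\xi$. On the negligible event $\{V_n(w)=0\}$ we set $\Phi_n(w)=0$.

#### 5.2.3 Deterministic weights

Every subsequence has a further subsequence along which the measures $U_w^2\,dt/Q(w)$ and $\beta(w,s)\,ds/Q(w)$ on $[0,1]$ converge weakly, and the numbers $\|K_w\|^2/Q(w)$ and $\beta(w)/Q(w)$ converge. We work along such a subsequence. By Lemma 5.4 and the continuity of $\Sigma$, there are bounded random variables $v_1,v_2$ with $v_1+v_2\ge c$ such that, in probability,
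$$\frac{\langle\mathcal M_w\rangle}{Q(w)}\to v_1,\qquad\frac{V^\varepsilon(w)}{Q(w)}\to v_2,\qquad\frac{V_n(w)}{Q(w)}\to v_1+v_2 .$$

Let $\phi\in C_c^\infty(0,1)$. For large $n$ and all $h\in\mathcal H$,
$$\Big|\int U_h\phi\Big|=\Big|\int u\,(K_h*\phi')\Big|\le C_\phi h,\qquad\mathbb E\Big(\int P^k_h\phi\Big)^2\le C_\phi h^2 .$$
Moreover $\sum_hw_hh\le\eta_n\sqrt{Q(w)}$. So the functions $(U_w+P^1_w)/\sqrt{Q(w)}$ and $P^2_w/\sqrt{Q(w)}$, integrated against $\phi$, tend to zero in probability. Their $L^2$-norms are bounded in probability. By projecting on finitely many elements of an orthonormal basis contained in $C_c^\infty(0,1)$, we may replace $\phi$ by any entry of the random function $\sigma1_{[0,t]}$.

Lemma 6.2 now shows that $\mathcal M_w/\sqrt{Q(w)}$ converges stably to a centred mixed normal variable with variance $v_1$. The left side of (5.7) thus tends to
$$\mathbb E\Big[\xi\exp\Big(-\frac{x^2v_1}{2(v_1+v_2)}-\frac{x^2v_2}{2(v_1+v_2)}\Big)\Big]=e^{-x^2/2}\,\mathbb E\xi .$$

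#### 5.2.4 The adaptive weights

We need a stability bound for minimizers. Let $Q',Q''\ge cQ$ be quadratic forms with $|Q'-Q''|\le\eta Q$ on $\mathbb R^{\mathcal H}$. Let $w',w''$ be their minimizers over $\mathcal W$, and put $d=w''-w'$. In terms of the associated bilinear forms, optimality gives $Q''(w'',d)\le0\le Q'(w',d)$. Therefore
$$cQ(d)\le Q''(d)\le(Q'-Q'')(w',d)\le\eta\sqrt{Q(w')Q(d)},$$
and so $Q(d)\le C\eta^2Q(w')$.

For $z\in[z_0,z_1]$ let $w(z)$ minimize $Q_z$ over $\mathcal W$, and put $q_n=\min_{\mathcal W}Q$. Then $Q(w(z))\le Cq_n$. The stability bound and Lemma 5.4(a) give
$$Q(\widehat w-w(\zeta))=O_{\mathbb P}(\eta_n^2)\,q_n,\qquad Q(w(z)-w(z'))\le C(z-z')^2q_n .\tag{5.8}$$

The map $w\mapsto\mathcal M_w$ is linear, and $\mathbb E\mathcal M_w^2\le CQ(w)$ for deterministic $w\in\mathbb R^{\mathcal H}$. Expansion in a $Q$-orthonormal basis gives $\mathbb E\sup_{w\ne0}\mathcal M_w^2/Q(w)\le C\lambda^2$. Hence
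$$\mathcal M_{\widehat w}-\mathcal M_{w(\zeta)}=O_{\mathbb P}(\lambda\eta_n)\sqrt{q_n}=o_{\mathbb P}(\sqrt{q_n}).$$

Let $\zeta_\delta$ be $\zeta$ rounded down to $z_0+\delta\mathbb Z$. By (5.8), $z\mapsto w(z)$ is Lipschitz, and its deterministic derivative satisfies $Q(\dot w(z))\le Cq_n$ almost everywhere. The Cauchy–Schwarz inequality gives
$$\mathbb E\big(\mathcal M_{w(\zeta)}-\mathcal M_{w(\zeta_\delta)}\big)^2\le\delta\int_{z_0}^{z_1}\mathbb E\mathcal M_{\dot w(z)}^2\,dz\le C\delta q_n .$$
In the same way, $\mathbb E\sup_z\mathcal M_{w(z)}^2\le Cq_n$.

With probability tending to one, the seminorms $\sqrt{V_n}$ and $\sqrt{V^\varepsilon}$ are bounded by $C\sqrt Q$, and $V_n\ge cq_n$ on $\mathcal W$. Together with (5.8), these estimates show that
$$\lim_{\delta\to0}\limsup_{n\to\infty}\mathbb E|\Phi_n(\widehat w)-\Phi_n(w(\zeta_\delta))|=0 .$$
For fixed $\delta$, the variable $\zeta_\delta$ takes finitely many values $z$. Apply Section 5.2.3 to $w(z)$ and $\xi1_{\{\zeta_\delta=z\}}$, and sum over $z$. This proves (5.7) for $w(\zeta_\delta)$, and hence for $\widehat w$.

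Finally, with probability tending to one,
$$V_n(\widehat w)\le Cq_n\le C\min_{\mathcal W}V_n .$$
Lemma 5.3 gives $q_n\le Q(w^\circ)\le C(1+\|u\|^2)\lambda^{-2}$. Putting all weight on one window gives $q_n\le\|U_h\|_*^2+Ch$. This proves (3.2), and the last assertion follows from (5.4). $\square$

### 5.3 Proof of Theorem 4.1

Again let $u$ be deterministic with bounded norm. By (5.3) and Lemma 5.4(a),(d), it suffices to prove that, in probability,
$$\sup_{t<1}|\widehat\Sigma^{22}_t-\Sigma^{22}_t|\to0,\qquad\|\widehat\Sigma^{12}-\Sigma^{12}\|\to0,\qquad\widehat\gamma(\ell)\to\gamma(\ell).$$
The last claim follows from the ergodic theorem. Indeed, the increments of $X^2$ that appear in $\widehat\gamma$ are $O(n^{-1/2})$ in $L^2$, and $\mathbb E(\varepsilon_j-\varepsilon_{j-m-1})(\varepsilon_{j+\ell}-\varepsilon_{j+\ell+m+1})=\gamma(\ell)$.

Consider the part of $\widehat\Sigma^{k2}$ on block $\nu$ that involves $X$ only. By the product formula and (5.2), it equals $\int\chi_\nu\Sigma^{k2}dt$ up to an error with second moment at most $C\lambda^2\bar h$. There are $\lceil\lambda\rceil$ blocks, each $\chi_\nu$ is a probability density on its block, and $\Sigma$ is continuous. These parts therefore converge uniformly to $\Sigma^{k2}$.

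The rest of $\widehat\Sigma^{12}$ on block $\nu$ is
$$T_\nu=\int_0^1(\chi_\nu U_{w^\circ})\circ\tau_2\,dX^2+\sum_j(\chi_\nu A_{w^\circ})(t^2_j)\Delta_j\varepsilon .$$
As in Lemma 5.2 and (5.3), $\mathbb ET_\nu^2\le C\|\chi_\nu U_{w^\circ}\|_*^2+C\,\mathbb E\|\chi_\nu A_{w^\circ}\|_*^2$. The $\chi_\nu$ live on disjoint blocks, and $|\chi_\nu|+n^{-1/2}|\chi_\nu'|\le C\lambda$. Lemmas 5.2 and 5.3 give
$$\sum_\nu l_n\,\mathbb ET_\nu^2\le C\lambda\big(\|U_{w^\circ}\|_*^2+\bar h\big)\le C/\lambda\to0 .$$

For $\widehat\Sigma^{22}$, summation by parts in both indices gives
$$\widehat\Sigma^{22}=\iint\partial_s\partial_t\big(\chi_\nu(t)c_{\bar h}(s,t)\big)\,Y^2(s)Y^2(t)\,ds\,dt$$
on block $\nu$. The kernel is bounded by $n^{o(1)}$. For deterministic $f$ we have $\mathbb E(\int f\varepsilon)^2\le C\|f\|^2/n$. By the Cauchy–Schwarz inequality, each of the three terms containing $\varepsilon$ has $L^1$-norm at most $n^{-1/2+o(1)}$. Summing over the blocks finishes the proof. $\square$

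### 5.4 The lower bounds

Let $\phi_j(t)=\sqrt2\sin(\pi jt)$. Given nonnegative summable sequences $(e_j)$, $(e_j')$ and independent standard normal variables $Z_j,Z_j'$, define
$$u_i=\sum_{j\ge1}\sqrt{e_j}\,Z_j\phi_j(t^1_i),\qquad v_i=\sum_{j\ge1}\sqrt{e'_j}\,Z'_j\phi_j(t^2_i).$$

**Lemma 5.5.** *Suppose that $\varepsilon$ has the law of $v$ plus an independent vector. Let $X$ be a Brownian motion with $\Sigma^{11}=\Sigma^{22}=S$ and $\Sigma^{12}=\vartheta$. Then, for every estimator $T$ and $\rho\in(0,1)$,*
$$\sup_{|\vartheta|\le\rho S}\mathbb E(T-\vartheta)^2\ge\Big(\frac{1+\rho^2}{(1-\rho^2)^2}\,\mathcal I+\frac{\pi^2}{\rho^2S^2}\Big)^{-1},$$
*where*
$$\mathcal I=\frac1{S^2}+\sum_{j\ge1}\frac1{(S+\pi^2j^2e_j)(S+\pi^2j^2e'_j)} .$$

*Proof.* Write $X_t=x_0t+\sum_{j\ge1}x_j\phi_j(t)/(\pi j)$ with iid $x_j\sim N(0,\Sigma)$. The data can be generated, without knowledge of $\vartheta$, from the independent vectors
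$$y_0=x_0,\qquad y_j=x_j+\pi j\big(\sqrt{e_j}\,Z_j,\ \sqrt{e_j'}\,Z'_j\big).$$
A centred normal pair with known variances $s_1,s_2\ge S$ and covariance $\vartheta$ has Fisher information
$$\frac{s_1s_2+\vartheta^2}{(s_1s_2-\vartheta^2)^2}\le\frac{1+\rho^2}{(1-\rho^2)^2}\,\frac1{s_1s_2}.$$
Take the prior density proportional to $\cos^2(\pi\vartheta/(2\rho S))$ on $[-\rho S,\rho S]$, whose information is $\pi^2/(\rho S)^2$. The van Trees inequality [9] bounds the Bayes risk from below by the reciprocal of the sum of the prior information and the mean Fisher information. This proves the bound for the observations $y_0,\dots,y_J$. The posterior means converge in $L^2$ as $J\to\infty$, so it also holds for the whole sequence. $\square$

We use the large sieve inequality [16] in its dual form. If the points $x_i$ are $\delta$-separated modulo one, then for all $J$ and all real $\beta_i$,
$$\sum_{j=J+1}^{J+n}\Big|\sum_i\beta_ie^{2\pi\mathrm ijx_i}\Big|^2\le(n+\delta^{-1})\sum_i\beta_i^2 .$$
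Take $x_i=t^k_i/2$ and sum over blocks of $n$ frequencies. With $p_j=n^{-1}(1+j/n)^{-5/4}$ we obtain
$$\sum_{j\ge1}p_j\Big(\sum_i\beta_i\phi_j(t^k_i)\Big)^2\le C\sum_i\beta_i^2 .\tag{5.9}$$
In the next two proofs we take $e'_j=c_1p_j$. By (5.9) and the positivity of the spectral density, $\operatorname{Cov}(\varepsilon)-\operatorname{Cov}(v)$ is positive semidefinite if the constant $c_1>0$ is small enough. Lemma 5.5 then applies to Gaussian $\varepsilon$.

*Lower bound in Theorem 3.1.* We use $1/f$ noise. Put
$$\kappa_j=j^{-1}(1+j/\sqrt n)^{-1/4},\qquad\Lambda=\kappa_1+\sum_{j\ge1}\kappa_j=\frac\lambda2+O(1),\qquad e_j=\frac{B\kappa_j}\Lambda .$$
With $e_0=2e_1$, the sequence $(e_j)_{j\ge0}$ is convex and tends to zero. Hence $e_0/2+\sum_{j\ge1}e_j\cos(jx)\ge0$, this series being a nonnegative combination of Fejér kernels [24, Chapter V]. It follows that
$$\mathbb Eu_i^2=\sum_{j\ge1}e_j\big(1-\cos(2\pi jt^1_i)\big)\le e_1+\sum_{j\ge1}e_j=B,$$
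so $u\in\mathcal U(0,B)$.

The frequencies $j\le\sqrt n$ contribute to $\mathcal I$ at most
$$\frac\Lambda{\pi^2BS}\sum_{j\le\sqrt n}\frac{(1+j/\sqrt n)^{1/4}}j=\frac{\lambda^2}{4\pi^2BS}+O(\lambda).$$
For $j>\sqrt n$, the $j$th term is at most $C/(j^4e_jp_j)\le C\lambda j^{-1}(j/\sqrt n)^{-1/2}$. These terms sum to $O(\lambda)$. Apply Lemma 5.5, let $n\to\infty$, and then let $\rho\to0$. $\square$

*Lower bound in Theorem 3.2.* Put $e_j=c_2\min(1,j/n)^{\alpha-1}p_j$. Then $\mathbb Eu_i^2\le2\sum_je_j\le Cc_2$. For small $c_2$ this gives the first condition in (2.1), and also the second when $|I|\le1/n$.

Let $|I|>1/n$, and write $|I|^{-1}\int_Iu=\sum_i\beta_iu_i$. The weights are nonnegative, with $\sum_i\beta_i=1$ and $\sum_i\beta_i^2\le M/(n|I|)$. The frequencies $j\le1/|I|$ contribute to the variance at most
$$2\sum_{j\le1/|I|}e_j\le Cc_2(n|I|)^{-\alpha}.$$
For the other frequencies $e_j\le c_2(n|I|)^{1-\alpha}p_j$, and (5.9) gives the same bound. So $u\in\mathcal U(\alpha,B)$ for small $c_2$.

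With $J=n^{\alpha/(1+\alpha)}$ we find
$$\mathcal I\le C\Big(J+\sum_{J<j\le n}n^\alpha j^{-1-\alpha}+\sum_{j>n}j^{-4}p_j^{-2}\Big)\le CJ,$$
and Lemma 5.5 completes the proof. $\square$

*Proof of Proposition 3.3.* (a) Choose $y>0$ with $F(y)\ne0$, where $F$ is the function from Lemma 5.3. Let $\Sigma$ be $S$ times the identity, and let $u_i=\sqrt B\cos(yt^1_i/h)$. We have $K_h'*\cos(y\,\cdot/h)=-F(y)\sin(y\,\cdot/h)$. Since $h\to0$ and $nh\to\infty$, Lemma 5.1 gives $\|U_h\|^2\to BF(y)^2/2$. In Lemma 5.2, the term $\mathcal N_h$ is orthogonal to $\mathcal M_h$, $\mathbb E\mathcal M_h^2\ge S\|U_h\|^2$, and $\mathbb ER_h^2\to0$. The claim follows.

(b) Take $e_j=e'_j=Bj^{-5/4}/10$ and $\varepsilon=v$. All noise variances are at most $B$, and $\mathcal I\le C\sum_jj^{-3/2}$ is bounded in $n$. Apply Lemma 5.5. $\square$

## 6 Appendix

The first lemma is a law of large numbers that holds uniformly in the weights. As before, $X$ is a martingale with bounded $\Sigma$.

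**Lemma 6.1.** *Let $\Gamma$ be a deterministic bilinear form on $L^2(\mathbb R)$ with norm at most $C$. For $h\in\mathcal H$ let $f_h,\widetilde f_h,k_h,\widetilde k_h\in L^2(\mathbb R)$ be deterministic, with $|k_h|,|\widetilde k_h|\le C1_{[-2h,2h]}$. All these objects may depend on $n$. For $p,q\in\{1,2\}$ put*
$$J_h=\int_0^1k_h(\cdot-s)\,dX^p_s,\qquad\widetilde J_h=\int_0^1\widetilde k_h(\cdot-s)\,dX^q_s .$$
*Then, uniformly in $w\in\mathbb R^{\mathcal H}$,*
$$\begin{aligned}\Gamma(f_w+J_w,\widetilde f_w+\widetilde J_w)={}&\Gamma(f_w,\widetilde f_w)+\int_0^1\Gamma\big(k_w(\cdot-s),\widetilde k_w(\cdot-s)\big)\Sigma^{pq}_s\,ds\\&+O_{\mathbb P}(\eta_n)\big(\|f_w\|^2+\|\widetilde f_w\|^2+r(w)\big).\end{aligned}$$

*Proof.* For $f\in L^2$, the functional $\Gamma(f,\cdot)$ is the inner product with a function of norm at most $C\|f\|$. Young's inequality gives
$$\int\Gamma\big(f,\widetilde k_h(\cdot-s)\big)^2ds\le Ch^2\|f\|^2 .\tag{6.1}$$
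By the product formula,
$$D_{hh'}=\Gamma(J_h,\widetilde J_{h'})-\int_0^1\Gamma\big(k_h(\cdot-s),\widetilde k_{h'}(\cdot-s)\big)\Sigma^{pq}_s\,ds$$
is a sum of two iterated Itô integrals with kernel $\Gamma(k_h(\cdot-s),\widetilde k_{h'}(\cdot-s'))$. By (6.1), $\mathbb ED_{hh'}^2\le Ch\,h'^2\le C\bar h\,hh'$. Therefore
$$\Big|\sum_{h,h'}w_hw_{h'}D_{hh'}\Big|\le r(w)\Big(\sum_{h,h'}\frac{D_{hh'}^2}{hh'}\Big)^{1/2}=O_{\mathbb P}(\eta_n)\,r(w).$$

Let $(\phi_i)$ be an orthonormal basis of the span of the $f_h$. It has at most $\lambda^2$ elements, and $\mathbb E\,\Gamma(\phi_i,\widetilde J_h)^2\le Ch^2$ by (6.1). Hence
$$|\Gamma(f_w,\widetilde J_w)|\le\|f_w\|\sqrt{r(w)}\Big(\sum_{i,h}\frac{\Gamma(\phi_i,\widetilde J_h)^2}h\Big)^{1/2}=O_{\mathbb P}(\eta_n)\|f_w\|\sqrt{r(w)} .$$
The other mixed term is handled in the same way. $\square$

The second lemma is a terminal-time version of a theorem of Rootzén [18]. We include a proof because, in our application, the limiting variance may concentrate at single time points.

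**Lemma 6.2.** *Let $H^n$ be predictable. Suppose that, in probability, $\int_0^1|H^n_s|^2ds\to v$ for a bounded $v$, and $\int_0^tH^n_s\,ds\to0$ for each $t$. Then, for all bounded $\mathcal F^{(0)}$-measurable $\xi$,*
$$\mathbb E\big[\xi e^{\mathrm ix\int_0^1H^n\cdot dW}\big]\to\mathbb E\big[\xi e^{-x^2v/2}\big].$$

*Proof.* By stopping, we may assume that $\int_0^1|H^n|^2\le C$. The paths $I^n_t=\int_0^tH^n_s\,ds$ are then bounded and equicontinuous, so $\sup_t|I^n_t|\to0$ in $L^2$. The martingales
$$\mathcal E^n_t=\exp\Big(\mathrm ix\int_0^tH^n\cdot dW+\frac{x^2}2\int_0^t|H^n|^2ds\Big)$$
are uniformly bounded. Projecting $\xi$ on the stochastic integrals with respect to $W$ gives a square integrable predictable process $L$ with
$$\mathbb E[\xi(\mathcal E^n_1-1)]=\mathrm ix\,\mathbb E\int_0^1\mathcal E^n_t\,H^n_t\cdot L_t\,dt .$$
We claim that this tends to zero. Since $\mathcal E^nH^n$ is bounded in $L^2(\mathbb P\otimes dt)$, it suffices to consider bounded simple $L$. For these the claim follows from
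$$\int_s^t\mathcal E^n\,dI^n=\mathcal E^n_tI^n_t-\mathcal E^n_sI^n_s-\int_s^tI^n\,d\mathcal E^n\to0\quad\text{in }L^2 .$$
Thus $\mathbb E[\xi\mathcal E^n_1]\to\mathbb E\xi$. Replacing $\xi$ by $\xi e^{-x^2v/2}$ completes the proof. $\square$
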